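# Optimal Sampling for Spherical Deconvolution in a Region of Interest

Claude

*Autonomous unpublished manuscript*

An even function on the two-sphere, taken from a Sobolev ball of order $s\ge1$, is to be recovered in a subregion only, from samples of its Funk–Radon or cosine transform with Gaussian noise. We ask where the samples should be taken. For closed symmetric regions with positive area and a boundary of measure zero, we find the exact asymptotic minimax mean square error over all estimators and all, even adaptive, choices of nodes. If the region is convex, some nodes have to belong to great circles that miss it, and we determine up to constant factors how many are needed for the optimal rate. The answer depends on the shape of the region. Suppose that circles meeting the region may be measured without limit, but only $K$ others. Then the minimax risk for the Funk–Radon transform has the order $K^{-4s/(4s+1)}$ for a cap, whereas for a convex polygon it is asymptotic to an explicit multiple of $K^{-1}\log^2K$.

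**Math Subject Classifications.** 44A12, 62G05, 62K05, 65R32, 52A55.

**Keywords and Phrases.** Funk–Radon transform, cosine transform, interior problem, optimal design, minimax risk, mollifier method.

## 1 Introduction

It has been known since Funk [7] that an even function $f$ on the sphere $\mathbb S^2$ is determined by its means along the great circles $\xi^\perp=\{\eta\in\mathbb S^2\mid \xi\cdot\eta=0\}$. The same is true for its cosine transform. We write

$$\mathcal Ff(\xi)=\frac1{2\pi}\int_{\xi^\perp}f(\eta)\,\mathrm d\eta,\qquad \mathcal Cf(\xi)=\int_{\mathbb S^2}|\xi\cdot\eta|\,f(\eta)\,\mathrm d\eta,$$

let $\mathcal M$ be one of these two operators, and consider data

$$y_m=\mathcal Mf(\xi_m)+\varepsilon_m,\qquad m=1,\dots,M, \tag{1.1}$$

with independent centered Gaussian errors of variance $\sigma^2$. Louis et al. [13] and Riplinger and Spiess [19] invert such data by the mollifier method. Hielscher and Quellmalz [11] placed the nodes $\xi_m$ on a spherical design and found the mollifier that is asymptotically optimal for a Sobolev ball, a spherical form of Pinsker's filter [18]. They also point out that the locally supported mollifiers of [19] have reconstruction kernels which are spread over the whole sphere.

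That observation leads to our question. Suppose that $f$ is wanted only in a region $\Omega$, and call a node $\xi$ *exterior* if $\xi^\perp$ misses $\Omega$. Where should the nodes be placed, and how many of them have to be exterior? To make this precise, we study

$$R(M,K)=\inf\ \sup_{\substack{f\text{ even}\\ \|f\|_{H^s}\le S}}\mathbb E\int_\Omega|\tilde f-f|^2,\qquad s\ge1. \tag{1.2}$$

The infimum extends over all estimators $\tilde f$ and all sequential choices of $M$ nodes of which at most $K$ are exterior.

First let $K=M$, and let $\Omega$ be closed and symmetric, with positive area and a boundary of measure zero. We show that the risk is asymptotically the one for the whole sphere with $M/\kappa$ nodes, where

$$\kappa=\Bigl(\frac1{4\pi}\int_{\mathbb S^2}\sqrt{\mathcal F\mathbf 1_\Omega(\xi)}\,\mathrm d\xi\Bigr)^2. \tag{1.3}$$

The same factor appears for the cosine transform, although each of its values involves the entire sphere.

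Exterior nodes contribute nothing to (1.3), but for convex $\Omega$ there is no consistent estimator without them. For every convex region we determine the order of $R(M,K)$ in both variables. The extreme cases are caps and polygons, for which the orders are as follows.

| | $R(\infty,K)$ | exterior nodes needed to keep the rate of $R(M,M)$ |
|---|---|---|
| $\mathcal F$, cap | $K^{-\frac{4s}{4s+1}}$ | $M^{\frac{4s+1}{4s+6}}$ |
| $\mathcal F$, polygon | $K^{-1}\log^2K$ | $M^{\frac{2s}{2s+3}}\log^2M$ |
| $\mathcal C$, cap | $K^{-\frac{4s}{4s+9}}$ | $M^{\frac{4s+9}{4s+14}}$ |
| $\mathcal C$, polygon | $K^{-\frac{s}{s+2}}$ | $M^{\frac{2s+4}{2s+7}}$ |

The case $K=0$ is the analogue of the interior problem of planar tomography, whose nonuniqueness is classical [15, Section VI.4]. See Hägg [10] for general convex sets, and Bergh and Lindberg [3] for bounds on the error caused by discarding exterior lines. Measuring exterior lines sparsely was proposed by Olson and DeStefano [17], and Zhu, Huang and Pang [23] examine how to divide a photon budget between interior and exterior rays. Square root allocation goes back to Neyman [16] and is used in tomography to reduce the variance of a fixed reconstruction formula [8, 12]. Sharp minimax design for direct regression was studied by Efromovich [6]. We are not aware of earlier minimax results for the choice of nodes in a region of interest, or for the number of exterior nodes, either on the sphere or in the plane.

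Section 2 collects the analytic and geometric tools. In Section 3 we derive two lower bounds from the van Trees inequality and match them by mollifier estimators with repeated measurements on a spherical design. This gives the exact constant in Theorem 3.6 and the order for all convex regions in Theorem 3.7. Section 4 treats caps and polygons, and Theorem 4.4 contains the exact constant for polygons and the Funk–Radon transform.

## 2 Analysis on the Sphere

### 2.1 Spherical Harmonics

We refer to [5] for the basic theory. Let $L^2_{\mathrm e}$ be the space of real, even, square integrable functions, $\Pi_N$ the space of spherical polynomials of degree at most $N$, and $P_n$ the Legendre polynomials. The operator $\Lambda$ multiplies spherical harmonics of degree $n$ by $n+\frac12$, and $\|f\|_{H^s}=\|\Lambda^sf\|_{L^2}$.

The numbers $s\ge1$ and $S,\sigma>0$ are fixed throughout. Constants in the relations $\lesssim$ and $\asymp$ may depend on them, on $\mathcal M$, on $\Omega$, and on the filter $\phi$ introduced below. The symbol $\simeq$ indicates that a quotient tends to one.

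Both transforms annihilate odd functions. On harmonics of even degree $n$ they act as multiplication by

$$\hat{\mathcal F}(n)=(-1)^{n/2}\frac{\Gamma(\frac{n+1}2)}{\sqrt\pi\,\Gamma(\frac n2+1)},\qquad \hat{\mathcal C}(n)=\frac{4\pi}{2-n(n+1)}\hat{\mathcal F}(n),$$

which reflects the identity $(\Delta+2)\mathcal C=4\pi\mathcal F$, cf. [11]. Hence

$$\hat{\mathcal M}(n)=(-1)^{n/2}\alpha\,(n+\tfrac12)^{-\beta}\bigl(1+\mathcal O(1/n)\bigr), \tag{2.1}$$

where $(\alpha,\beta)=(\sqrt{2/\pi},\frac12)$ for $\mathcal F$ and $(\alpha,\beta)=(-4\sqrt{2\pi},\frac52)$ for $\mathcal C$. In particular, $\|\mathcal Mf\|_{H^{s+\beta}}\asymp\|f\|_{H^s}$ for even $f$. We need the classical inversion formulas in the following form.

**Lemma 2.1.** *Put $k(t)=-\frac1{4\pi}t^{-2}$ for $\mathcal F$ and $k(t)=-\frac3{8\pi^2}t^{-4}$ for $\mathcal C$. If $g$ is smooth, even, and vanishes near $\eta^\perp$, then*

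$$\mathcal M^{-1}g(\eta)=\int_{\mathbb S^2}k(\xi\cdot\eta)\,g(\xi)\,\mathrm d\xi.$$

*Proof.* For any smooth even $g$, let $G(t)$ be its mean over the circle $\xi\cdot\eta=t$. We claim that

$$\mathcal F^{-1}g(\eta)=G(0)-\int_0^1\frac{G(t)-G(0)}{t^2}\,\mathrm dt.$$

Both sides are continuous on $C^\infty$ and invariant under rotations about $\eta$, so it suffices to consider $G(t)=(1-t^2)^j$. Then both sides equal $(2j)!!/(2j-1)!!$, and the assertion for $\mathcal F$ follows. For $\mathcal C$ we use $4\pi\,\mathcal C^{-1}=\mathcal F^{-1}(\Delta+2)$ and $(\Delta+2)t^{-2}=6t^{-4}$. ∎

In both cases $k(t)=k(1)|t|^{-\beta-3/2}$. It will be important that $k$ does not change sign.

### 2.2 Reconstruction kernels

A *filter* is a smooth, compactly supported function $\phi\colon[0,\infty)\to[0,1]$ that equals one near the origin. For $L\ge1$, the mollifier with Legendre coefficients $\phi((n+\frac12)/L)$ has the reconstruction kernel

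$$\Psi_L=\sum_{n\text{ even}}\frac{2n+1}{4\pi}\,\frac{\phi((n+\frac12)/L)}{\hat{\mathcal M}(n)}\,P_n.$$

Parseval's identity and (2.1) give

$$\|\Psi_L\|^2:=\int_{\mathbb S^2}\Psi_L(\xi\cdot\eta)^2\,\mathrm d\eta\simeq\frac{L^{2\beta+2}}{4\pi\alpha^2}\int_0^\infty x^{2\beta+1}\phi(x)^2\,\mathrm dx,\qquad L\to\infty. \tag{2.2}$$

**Lemma 2.2.** *For $L\ge1$ and $0<|t|\le1$ we have*

$$|\Psi_L(t)|\lesssim(L^{-1}+|t|)^{-\beta-3/2},\qquad |\Psi_L(t)-k(t)|\lesssim\frac{|k(t)|}{L|t|}.$$

*Proof.* We use the localization estimate from [14] and [5, Section 2.6]. If $a$ runs through a bounded subset of $C_c^\infty(0,\infty)$, then for every $l$,

$$\Bigl|\sum_{n\ge0}(2n+1)\,a\bigl((n+\tfrac12)/L\bigr)P_n(\cos\theta)\Bigr|\le C_lL^2(1+L\theta)^{-l}.$$

For even $n$ we can write $1/\hat{\mathcal M}(n)=\hat{\mathcal F}(n)\mu(n+\frac12)$, where $\mu$ is a polynomial times $\Gamma(\frac x2+\frac34)^2/\Gamma(\frac x2+\frac14)^2$. It satisfies $|\mu^{(j)}(x)|\le C_j(1+x)^{\beta+1/2-j}$. Thus $\Psi_{2L}-\Psi_L$ is $L^{\beta+1/2}/4\pi$ times the Funk–Radon transform of the above sum, with

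$$a(x)=\bigl(\phi(x/2)-\phi(x)\bigr)L^{-\beta-1/2}\mu(Lx).$$

A great circle whose pole has height $t$ is parametrized by $\cos\theta=\sqrt{1-t^2}\cos\omega$, $|\omega|\le\pi$, so that $\theta\gtrsim|t|+|\omega|$ on it. Integration over $\omega$, with $l=\beta+\frac72$, yields

$$|\Psi_{2L}(t)-\Psi_L(t)|\lesssim L^{\beta+3/2}(1+L|t|)^{-\beta-5/2}.$$

Summing over the dyadic scales below $L$ gives the first bound. Summing over those above $L$ gives the second, with $\lim_j\Psi_{2^jL}$ in place of $k$. This limit is locally uniform for $t\ne0$, and testing it against the functions $g$ of Lemma 2.1 shows that it equals $k$. ∎

### 2.3 Quadrature and Hyperinterpolation

By [4], there are spherical $2N$-designs $x_1,\dots,x_J$ with $J\asymp N^2$ points and mutual distances $\gtrsim1/N$. We use only these designs and their rotations. The hyperinterpolation operator $\mathcal L_N$ is the orthogonal projection onto $\Pi_N$ with respect to the form $\frac{4\pi}J\sum_ig(x_i)^2$, which agrees with $\|g\|_{L^2}^2$ on $\Pi_N$. The next estimate is known, and we recall its short proof.

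**Lemma 2.3.** *We have $\|g-\mathcal L_Ng\|_{L^2}\lesssim N^{-s-\beta}\|g\|_{H^{s+\beta}}$.*

*Proof.* For $p\in\Pi_n$, $n\ge N$, the Marcinkiewicz–Zygmund inequality for separated points [5, Chapter 5] states that $\sum_ip(x_i)^2\lesssim n^2\|p\|^2_{L^2}$. Let $p_j$ be the part of $g$ with degrees in $(2^{j-1}N,2^jN]$, $j\ge1$. Then

$$\|p_j-\mathcal L_Np_j\|_{L^2}\lesssim2^j\|p_j\|_{L^2}\lesssim2^j(2^jN)^{-s-\beta}\|g\|_{H^{s+\beta}}.$$

This is summable because $s+\beta>1$. ∎

### 2.4 High frequency asymptotics

Let $U=\exp(\mathrm i\frac\pi2(\Lambda-\frac12))$. On $L^2_{\mathrm e}$ this is the real involution with symbol $(-1)^{n/2}$, so it carries the signs in (2.1). We identify cotangent vectors at $\xi$ with vectors $v\perp\xi$.

**Theorem 2.4.** *Assign the symbols $q(\xi)$, $\chi(v/|v|)$ and $a(|v|)$ to the operators $q$, $U^{-1}\chi U$ and $a(\Lambda/L)$, where $q,\chi$ are smooth even functions and $a\in C_c^\infty(0,\infty)$. Let $T$ be a product of such operators with at least one factor of the third kind, and let $\tau$ be the product of their symbols. Then the integral kernel $T_{\mathrm e}$ of $T$ on $L^2_{\mathrm e}$ satisfies, uniformly in $\xi$ as $L\to\infty$,*

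$$T_{\mathrm e}(\xi,\xi)=\frac{L^2}{8\pi^2}\Bigl(\int_{v\perp\xi}\tau(\xi,v)\,\mathrm dv+o(1)\Bigr).$$

This is a special case of standard results. The geodesic flow carries $(\xi,v)$ to the point $\pm v/|v|$ in time $\pm\pi/2$. By Egorov's theorem [21, Chapter VIII], $U^{-1}\chi U$ is therefore a pseudodifferential operator of order zero with principal symbol $\chi(v/|v|)$. Consequently $T$ is a compactly microlocalized semiclassical pseudodifferential operator with parameter $1/L$ and principal symbol $\tau$, see [24, Chapter 14]. Its kernel equals $(L/2\pi)^2(\int\tau\,\mathrm dv+o(1))$ on the diagonal and decays rapidly in $L$ away from it. Finally, $T_{\mathrm e}(\xi,\xi)=\frac12(T(\xi,\xi)+T(\xi,-\xi))$. For a related semiclassical treatment of noise in tomography see [20].

### 2.5 Convex regions

**Definition 2.5.** A *region* is a closed set $\Omega=-\Omega\subset\mathbb S^2$ of positive measure whose boundary has measure zero. It is *convex* if $\Omega=\Omega_+\cup(-\Omega_+)$, where $\Omega_+$ is the intersection of $\mathbb S^2$ with a closed convex cone that contains no line. We set

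$$d(\xi)=\min_{\eta\in\Omega}|\xi\cdot\eta|,\qquad E=\{\xi\in\mathbb S^2\mid d(\xi)>0\}.$$

Thus $E$ is the set of exterior nodes. We write $\|\cdot\|_\Omega$ and $\langle\cdot,\cdot\rangle_\Omega$ for the norm and inner product of $L^2(\Omega)$.

For the rest of this section $\Omega$ is convex. Then $E=E_+\cup(-E_+)$, where $E_+$ consists of those $\xi$ with $\xi\cdot\eta>0$ on $\Omega_+$. With $k_\xi(\eta)=k(\xi\cdot\eta)$, we define

$$V(\xi)=\|k_\xi\|_\Omega^2,\quad\xi\in E,\qquad\qquad\Theta(h)=\int_{d(\xi)\ge h}\sqrt{V(\xi)}\,\mathrm d\xi,\quad h>0. \tag{2.3}$$

The function $\Theta$ is nonincreasing, positive for small $h$, and zero for $h\ge1$. It is continuous, because $d$ is the sine of the distance from $\mathbb S^2\setminus E$ and so its positive level sets have measure zero.

On $E_+$ we use Thompson's metric [22]

$$\varrho(\xi,\xi')=\max_{\eta\in\Omega_+}\Bigl|\log\frac{\xi'\cdot\eta}{\xi\cdot\eta}\Bigr|$$

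with closed balls $\mathcal B(\xi,r)$. For $r\le1$ and $\xi'\in\mathbb S^2$, the definition shows that

$$|\xi'-\xi|\le\tfrac r2\,d(\xi)\quad\text{implies}\quad\xi'\in\mathcal B(\xi,r). \tag{2.4}$$

The central projection of $\Omega_+$ to the tangent plane at $\xi\in E_+$ is the convex body $D_\xi=\{x\perp\xi\mid\xi+x\in\mathbb R_+\Omega_+\}$. Under this projection $\xi\cdot\eta=(1+|x|^2)^{-1/2}$ and $\mathrm d\eta=(1+|x|^2)^{-3/2}\mathrm dx$. Hence

$$|D_\xi|=\int_{\Omega_+}\frac{\mathrm d\eta}{(\xi\cdot\eta)^3},\qquad V(\xi)\asymp\int_{D_\xi}(1+|x|^2)^\beta\,\mathrm dx,\qquad d(\xi)^{-2}=1+\max_{x\in D_\xi}|x|^2. \tag{2.5}$$

Each of $|D_\xi|$, $V(\xi)$ and $d(\xi)$ varies only by bounded factors on a ball of radius one. Estimates like the following are familiar from Hilbert geometry, cf. [1].

**Lemma 2.6.** *There is $r_0\in(0,1)$ such that for $\xi\in E_+$ and $0<r\le r_0$,*

$$V(\xi)\asymp d(\xi)^{-2\beta}|D_\xi|,\qquad|\mathcal B(\xi,r)|\asymp r^2/|D_\xi|.$$

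*Proof.* Let $x^*$ be a point of maximal norm in $D_\xi$. The subset $x^*+\frac14(D_\xi-x^*)$ has area $|D_\xi|/16$, and $|x|\ge|x^*|/2$ on it. With (2.5), this proves the first claim.

The cone $\mathbb R_+\Omega_+$ contains a Euclidean ball of some radius $c$ about a unit vector $\eta_0$. Therefore $\xi\cdot\eta_0\ge c$, and $D_\xi$ contains a disc of radius $c$ whose center has norm at most $1/c$. It follows that the convex hull of $\pm D_\xi$ lies in a fixed multiple of $D_\xi-D_\xi$, so its area is $\asymp|D_\xi|$. Its polar is the unit ball of the norm $\|v\|_\xi=\max_{x\in D_\xi}|v\cdot x|$, and by John's theorem this ball has area $\asymp1/|D_\xi|$. Moreover, $\|v\|_\xi\ge c|v|$.

Since $\Omega_+$ has interior points, $\varrho(\xi,\xi')\le r\le1$ implies $|\xi'-\xi|\lesssim r$. For small $r_0$ we may thus use the coordinates $\xi'=\sqrt{1-|v|^2}\,\xi+v$ with $v\perp\xi$, $|v|\le\frac12$. In them

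$$\frac{\xi'\cdot\eta}{\xi\cdot\eta}=\sqrt{1-|v|^2}+v\cdot x,\qquad x\in D_\xi.$$

Hence $\mathcal B(\xi,r)$ lies between the sets $\{\|v\|_\xi\le c_1r\}$ and $\{\|v\|_\xi\le c_2r\}$, with positive constants independent of $\xi$ and $r$. ∎

For the layer next to the boundary of $E$ we need the regularized function

$$V_h(\xi)=\int_\Omega(h+|\xi\cdot\eta|)^{-2\beta-3}\,\mathrm d\eta.$$

**Lemma 2.7.** *There is a constant $C$ such that for all small $h$ and all $\lambda\ge1$,*

$$\int_{0<d\le\lambda h}\sqrt{V_h}\lesssim\Theta(h)-\Theta(C\lambda h).$$

*In particular, $\int_E\sqrt{V_h}\lesssim\Theta(h)$ and $\Theta(h/2)\lesssim\Theta(h)$.*

*Proof.* Fix $z\in\mathbb R^3$ with $z\cdot\eta\ge2$ on $\Omega_+$. If $h|z|\le\frac12$, then $\xi\mapsto\xi'=(\xi+hz)/|\xi+hz|$ is a diffeomorphism of the sphere with Jacobian $\asymp1$. For $\xi\in E_+$ and $\eta\in\Omega_+$ we have

$$h\le\xi'\cdot\eta\le2(\xi\cdot\eta+h|z|).$$

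So $V_h(\xi)\lesssim V(\xi')$, and $d(\xi)\le\lambda h$ implies $h\le d(\xi')<C\lambda h$. A change of variables proves the inequality. The consequences follow from the choice $\lambda=1/h$ and from $V\lesssim V_h$ on $\{d\ge h/2\}$. ∎

## 3 Deconvolution in a Region of Interest

### 3.1 The minimax error

A *procedure* chooses each node $\xi_m$ in (1.1) as a measurable function of $y_1,\dots,y_{m-1}$, and then returns an estimate $\tilde f\in L^2(\Omega)$. It may be randomized. A node may be chosen repeatedly, with independent errors, and is then counted repeatedly. In (1.2) we admit all procedures with $M$ nodes that never place more than $K$ of them in $E$. The risk $R(M,K)$ is nonincreasing in both variables, and we write $R(\infty,K)$ for its limit as $M\to\infty$.

The constants will be expressed through the integrals

$$I_0=\int_0^1x^{2\beta+s+1}(1-x^s)\,\mathrm dx,\qquad I_j=\int_0^1x^{2\beta+1}(1-x^s)^j\,\mathrm dx,\quad j=1,2.$$

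They satisfy

$$I_0=\frac{s}{2(s+2\beta+2)(s+\beta+1)},\qquad I_0+I_2=I_1=\frac{s+\beta+1}{\beta+1}\,I_0.$$

With $\kappa$ from (1.3), we put

$$L_M=\Bigl(\frac{\alpha^2S^2M}{4\pi\sigma^2\kappa I_0}\Bigr)^{\frac1{2s+2\beta+2}}. \tag{3.1}$$

### 3.2 Lower Bounds

Both lower bounds rest on the following version of the van Trees inequality [9]. Its use for bounds of Pinsker's type goes back at least to [2].

**Lemma 3.1.** *Let $f_j$ be finitely many smooth even functions, let $u_j\in L^2(\Omega)$, and let $f=\sum_j\zeta_jf_j$ with independent $\zeta_j$. Assume that the $\zeta_j$ are standard normal and put $\mathcal I=1$, or that they have the density $\cos^2(\pi z/2)$ on $[-1,1]$ and put $\mathcal I=\pi^2$. Then every procedure satisfies*

$$\mathbb E\|\tilde f-f\|_\Omega^2\ge\frac{\bigl(\sum_j\langle f_j,u_j\rangle_\Omega\bigr)^2}{\mathcal I\sum_j\|u_j\|_\Omega^2+\sigma^{-2}\,\mathbb E\sum_m\bigl\|\sum_j\mathcal Mf_j(\xi_m)u_j\bigr\|_\Omega^2}.$$

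*Proof.* Let $p$ be the density of $\zeta_j$, whose Fisher information is $\mathcal I$. The logarithmic derivative of the joint density of $(\zeta,y)$ with respect to $\zeta_j$ is

$$Z_j=\frac{p'(\zeta_j)}{p(\zeta_j)}+\sigma^{-2}\sum_m\varepsilon_m\,\mathcal Mf_j(\xi_m).$$

Integration by parts in $\zeta_j$ gives $\mathbb E\langle\tilde f-f,\sum_jZ_ju_j\rangle_\Omega=\sum_j\langle f_j,u_j\rangle_\Omega$. Each $\varepsilon_m$ is independent of $\zeta$, of $\xi_1,\dots,\xi_m$ and of the earlier errors. Therefore $\mathbb E\|\sum_jZ_ju_j\|_\Omega^2$ equals the denominator, and the Cauchy–Schwarz inequality finishes the proof. ∎

In the first application we choose a Gaussian field on $\Omega$ that is anisotropic in such a way that no single node is especially informative.

**Theorem 3.2.** *For every region,*

$$\liminf_{M\to\infty}L_M^{2s}\,R(M,M)\ge S^2I_1/I_0.$$

*Proof.* Choose $\delta>0$, a smooth even function $\chi\ne0$ with $0\le\chi\le\mathbf 1_\Omega$, and a function $a\in C_c^\infty(0,1)$, $a\ne0$, with $a(x)^2\le x^{-s}-1$. Put

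$$q=(\mathcal F(\chi^2)+\delta)^{-1/4},\qquad\tilde\kappa=\Bigl(\frac1{4\pi}\int_{\mathbb S^2}q^2\,\mathcal F(\chi^2)\Bigr)^2,$$

$$\tilde I_0=\int x^{2\beta+2s+1}a^2\,\mathrm dx,\qquad\tilde I_1=\int x^{2\beta+s+1}a^2\,\mathrm dx,\qquad\tilde I_2=\int x^{2\beta+2s+1}a^4\,\mathrm dx.$$

Then $\tilde\kappa\le\kappa$ and $\tilde I_j<I_j$. As $\partial\Omega$ has measure zero, all four differences can be made arbitrarily small.

Let $L=L_M$ and define $c>0$ by $c^2\sqrt\kappa\,I_0L^{2s+2}=S^2$. On $L^2_{\mathrm e}$ we consider the operators

$$G=a(\Lambda/L)\,U^{-1}\chi U\,q,\qquad A=c\,\alpha L^{-\beta}\mathcal M^{-1}G,\qquad B=\chi\,U\,q\,(\Lambda/L)^{s+\beta}a(\Lambda/L).$$

They have rank $\mathcal O(L^2)$, and the range of $B$ consists of functions supported in $\Omega$. Let $e_j$ be an orthonormal basis of the sum of the ranges of $A^*$ and $B^*$. We apply Lemma 3.1 with normal $\zeta_j$, $f_j=Ae_j$ and $u_j=Be_j$.

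By (2.1), $U^{-1}A$ differs from $c(\Lambda/L)^\beta G$ by an operator of norm $\mathcal O(c/L)$ whose range contains only degrees below $L$. This difference does not affect the leading terms of the following traces. Theorem 2.4, integrated over $\xi$, gives

$$\sum_j\langle f_j,u_j\rangle_\Omega=\operatorname{tr}B^*A\simeq cL^2\sqrt{\tilde\kappa}\,\tilde I_1,\qquad\sum_j\|u_j\|_\Omega^2=\operatorname{tr}B^*B\simeq L^2\sqrt{\tilde\kappa}\,\tilde I_0,$$

and

$$\mathbb E\|f\|_{H^s}^2=\operatorname{tr}A^*\Lambda^{2s}A\longrightarrow S^2\,\frac{\sqrt{\tilde\kappa}\,\tilde I_0}{\sqrt\kappa\,I_0}<S^2. \tag{3.2}$$

The same theorem shows that, uniformly in $\xi$,

$$\Bigl\|\sum_j\mathcal Mf_j(\xi)u_j\Bigr\|_\Omega^2=c^2\alpha^2L^{-2\beta}(GB^*BG^*)_{\mathrm e}(\xi,\xi)=\frac{c^2\alpha^2L^{2-2\beta}}{4\pi}\Bigl(q(\xi)^4\mathcal F(\chi^4)(\xi)\,\tilde I_2+o(1)\Bigr).$$

Here $q^4\mathcal F(\chi^4)\le1$, and by (3.1) the prefactor equals $\sigma^2\sqrt\kappa L^2/M$. Wherever the nodes are placed, the denominator in Lemma 3.1 is thus at most $\sqrt\kappa L^2(I_0+I_2+o(1))$. Hence

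$$\mathbb E\|\tilde f-f\|_\Omega^2\ge S^2L^{-2s}\Bigl(\frac{\tilde\kappa\,\tilde I_1^2}{\kappa\,I_0I_1}+o(1)\Bigr). \tag{3.3}$$

It remains to discard the event $\|f\|_{H^s}>S$. Since $\|\Lambda^sA\|=\mathcal O(1/L)$, Gaussian concentration and (3.2) bound its probability by $\exp(-c'L^2)$ for some $c'>0$ and large $L$. We may assume $\|\tilde f\|_\Omega\le2^sS$, because projecting onto this ball does not increase the maximum risk. The fourth moment of $\|f\|_{L^2}$ is bounded, so the event contributes an exponentially small amount to (3.3). Therefore the right side of (3.3) is also a lower bound for $R(M,M)$. Now let $\tilde\kappa\to\kappa$ and $\tilde I_1\to I_1$. ∎

In the second application the transform of $f$ is supported in $E$, so that only exterior nodes carry information.

**Theorem 3.3.** *Let $\Omega$ be convex. For every $\delta>0$ there is a constant $C_\delta$ such that for all small $h$ and all $K\ge0$,*

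$$R(\infty,K)\ge(1-\delta)\Bigl(C_\delta h^{-2s}+\frac K{\sigma^2\Theta(h)^2}\Bigr)^{-1}.$$

*Proof.* Fix $0<r\le r_0/4$ with $\mathrm e^{-48r}\ge1-\delta$. In this proof, constants may depend on $r$. Let $\{z_j\}$ be a maximal subset of $E_+\cap\{d\ge h\}$ with mutual $\varrho$-distances at least $r$. It is finite by compactness. Put $d_j=d(z_j)$ and $\mathcal B_j=\mathcal B(z_j,3r)$.

The balls $\mathcal B(z_j,r)$ cover $E_+\cap\{d\ge h\}$, and the balls $\mathcal B(z_j,r/3)$ are disjoint. If $\xi\in\mathcal B_j$, then $\mathcal B(z_j,r/3)$ is contained in $\mathcal B(\xi,4r)$ and has comparable area by Lemma 2.6. Hence the $\mathcal B_j$ have bounded overlap.

Convolve the indicator function of $\mathcal B(z_j,2r)$ with a smooth zonal probability density supported in a cap of radius $rd_j/4$. By (2.4), the result $\vartheta_j$ equals one on $\mathcal B(z_j,r)$ and is supported in $\mathcal B_j$. Its derivatives of order $l$ are $\mathcal O(d_j^{-l})$. By bounded overlap, the same derivative bounds hold for $g_j=\vartheta_j\prod_{i<j}(1-\vartheta_i)$. After even extension we have

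$$g_j\ge0,\qquad\mathbf 1_{\{d\ge h\}}\le\sum_jg_j\le\mathbf 1_E. \tag{3.4}$$

Bounded overlap also gives

$$\Bigl\|\sum_jc_jg_j\Bigr\|_{H^l}^2\lesssim\sum_jc_j^2\,d_j^{-2l}|\mathcal B_j| \tag{3.5}$$

for every fixed even integer $l\ge0$. By interpolation, (3.5) holds for $l=s+\beta$.

Let $w_j=|\mathcal B_j|\sqrt{V(z_j)}$ and $w=\sum_jw_j$. Lemma 2.6 yields $d_j^{-2\beta}|\mathcal B_j|\asymp w_j^2$. The disjoint balls $\mathcal B(z_j,r/3)$ lie in $\{d\ge h/2\}$, so $w\lesssim\Theta(h/2)\lesssim\Theta(h)$ by Lemma 2.7. With a constant $c>0$, we set

$$a_j=\Bigl(\frac{c\,h^{2s}}{w\,w_j}\Bigr)^{1/2},\qquad f_j=a_j\mathcal M^{-1}g_j,\qquad u_j=\frac{k_{z_j}}{a_j\|k_{z_j}\|_\Omega}.$$

For $|\zeta_j|\le1$, inequality (3.5) and $d_j\ge h$ imply

$$\Bigl\|\sum_j\zeta_jf_j\Bigr\|_{H^s}^2\lesssim h^{-2s}\sum_ja_j^2w_j^2=c.$$

We fix $c$ so small that all these functions belong to the Sobolev ball, and apply Lemma 3.1 with the bounded $\zeta_j$.

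For $\xi\in\mathcal B_j$, the quotient $k_\xi/k_{z_j}$ lies between $\mathrm e^{-12r}$ and $\mathrm e^{12r}$ on $\Omega$. By Lemma 2.1 and (3.4),

$$\sum_j\langle f_j,u_j\rangle_\Omega=\sum_j\int_E g_j(\xi)\frac{\langle k_\xi,k_{z_j}\rangle_\Omega}{\|k_{z_j}\|_\Omega}\,\mathrm d\xi\ge\mathrm e^{-24r}\sum_j\int_Eg_j\sqrt V\ge\mathrm e^{-24r}\Theta(h).$$

Furthermore,

$$\sum_j\|u_j\|_\Omega^2=\frac{w^2}{c\,h^{2s}}\lesssim h^{-2s}\Theta(h)^2,\qquad\Bigl\|\sum_j\mathcal Mf_j(\xi)u_j\Bigr\|_\Omega\le\sum_jg_j(\xi)\le\mathbf 1_E(\xi).$$

The denominator in Lemma 3.1 is therefore at most $C_\delta h^{-2s}\Theta(h)^2+K/\sigma^2$, whatever the value of $M$. ∎

### 3.3 Upper Bounds

We use the mollifier estimator of [11], but measure the design point $x_i$ a total of $m_i\ge1$ times. If $\bar y_i$ is the average of these measurements, the estimator reads

$$\tilde f(\eta)=\frac{4\pi}J\sum_{i=1}^J\bar y_i\,\Psi_L(x_i\cdot\eta). \tag{3.6}$$

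The influence of a node on the region is described by

$$W_L(\xi)=\int_\Omega\Psi_L(\xi\cdot\eta)^2\,\mathrm d\eta.$$

**Lemma 3.4.** *Let $L$ be large, $N\ge\deg\Psi_L$, and $M_1,M_2>0$. One can choose the design and the $m_i$ such that (3.6) uses at most $J+M_1+M_2$ nodes, at most $J+M_2$ of them exterior, and has a maximum risk not exceeding*

$$S^2\Bigl(L^{-s}\sup_{x>0}\frac{1-\phi(x)}{x^s}+CL^\beta N^{-s-\beta}\Bigr)^2+\sigma^2\Bigl(\frac1{\sqrt{M_1}}\int_{\mathbb S^2\setminus E}\sqrt{W_L}+\frac1{\sqrt{M_2}}\int_E\sqrt{W_L}\Bigr)^2.$$

*Here $C$ does not depend on $L$, $N$, $M_1$ or $M_2$.*

*Proof.* The expectation of (3.6) is the convolution of $\mathcal L_N\mathcal Mf$ with $\Psi_L$. Convolution with $\Psi_L$ maps $\mathcal Mf$ to $\phi(\Lambda/L)f$ and has norm $\lesssim L^\beta$ on $L^2$. By Lemma 2.3, the first term bounds the squared bias.

The variance is $\sigma^2(4\pi/J)^2\sum_iW_L(x_i)/m_i$. Let $A_1=\mathbb S^2\setminus E$ and $A_2=E$. For $\nu=1,2$ we use Neyman's allocation

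$$Q_\nu=\frac{4\pi}J\sum_{x_i\in A_\nu}\sqrt{W_L(x_i)},\qquad m_i=1+\Bigl\lfloor\frac{4\pi M_\nu}{JQ_\nu}\sqrt{W_L(x_i)}\Bigr\rfloor\quad\text{for }x_i\in A_\nu.$$

The numbers of nodes are as claimed, and the variance is at most $\sigma^2(Q_1/\sqrt{M_1}+Q_2/\sqrt{M_2})^2$. The mean of $Q_\nu$ over all rotations of the design is $\int_{A_\nu}\sqrt{W_L}$. We select a rotation for which $Q_1/\sqrt{M_1}+Q_2/\sqrt{M_2}$ does not exceed its mean. ∎

**Lemma 3.5.** *For every region, $W_L/\|\Psi_L\|^2$ is bounded by one and converges almost everywhere to $\mathcal F\mathbf 1_\Omega$. If $\Omega$ is convex, then $\int_E\sqrt{W_L}\lesssim\Theta(1/L)$ for large $L$.*

*Proof.* The probability measures $\Psi_L(\xi\cdot\eta)^2\|\Psi_L\|^{-2}\mathrm d\eta$ are invariant under rotations about $\xi$. By (2.2) and Lemma 2.2, they converge weakly to the uniform measure on $\xi^\perp$. For almost every $\xi$ this measure does not charge $\partial\Omega$, which proves the first claim. The second follows from $W_L\lesssim V_{1/L}$ and Lemma 2.7. ∎

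### 3.4 Asymptotically sharp bounds

We first impose no restriction on the exterior nodes.

**Theorem 3.6.** *Let $\mathcal M\in\{\mathcal F,\mathcal C\}$, $s\ge1$, and let $\Omega$ be a region. With $L_M$ from (3.1), we have*

$$R(M,M)\simeq\frac{s+\beta+1}{\beta+1}\,S^2L_M^{-2s},\qquad M\to\infty.$$

*Proof.* The lower bound is Theorem 3.2. For the upper bound let $0<\delta<\frac12$, and choose a filter with $\phi(x)\ge1-x^s$ and $\int x^{2\beta+1}\phi^2\,\mathrm dx\le I_2+\delta$. We apply Lemma 3.4 with

$$L=L_M,\qquad N/L\to\infty,\qquad N^2=o(M),\qquad M_1=(1-2\delta)M,\qquad M_2=\delta M.$$

The bias term is at most $S^2L^{-2s}(1+o(1))$. Since $\mathcal F\mathbf 1_\Omega$ vanishes on $E$, Lemma 3.5 gives

$$\int_{\mathbb S^2\setminus E}\sqrt{W_L}\simeq4\pi\sqrt\kappa\,\|\Psi_L\|,\qquad\int_E\sqrt{W_L}=o(\|\Psi_L\|).$$

By (2.2) and (3.1), the variance term is at most

$$S^2L^{-2s}\Bigl(\frac{I_2+\delta}{(1-2\delta)I_0}+o(1)\Bigr).$$

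The claim follows for $\delta\to0$. ∎

For $\Omega=\mathbb S^2$ we have $\kappa=1$, and the theorem reduces to Pinsker's bound. In general, equal $m_i$ in (3.6) would lead to $|\Omega|/4\pi$ in place of $\kappa$. By Jensen's inequality $\kappa\le|\Omega|/4\pi$, with equality exactly if $\mathcal F\mathbf 1_\Omega$ is constant almost everywhere. For a cap of small radius $r$, the two factors have the orders $r^3$ and $r^2$.

Next we restrict the number of exterior nodes.

**Theorem 3.7.** *Let $\mathcal M\in\{\mathcal F,\mathcal C\}$, $s\ge1$, and let $\Omega$ be a convex region. Denote by $h_K$ the unique solution of $Kh^{2s}=\Theta(h)^2$. For all sufficiently large $K$ and all $K\le M\le\infty$,*

$$R(M,K)\asymp M^{-\frac s{s+\beta+1}}+h_K^{2s}.$$

*Proof.* We have $h_K\to0$ as $K\to\infty$. The lower bound follows from Theorem 3.2 and from Theorem 3.3 with $h=h_K$.

For the upper bound it suffices to consider finite $M$. Fix a filter, put $h=\max\{h_K,M^{-1/(2s+2\beta+2)}\}$, and take $L=c/h$ and $N\asymp L$ with a constant $c\le1$. Since $s\ge1$,

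$$J\lesssim c^2h_K^{-2s}=c^2K/\Theta(h_K)^2\lesssim c^2K.$$

We fix $c$ such that $J\le K/4$. Then Lemma 3.4 with $M_1=M/2$ and $M_2=K/4$ respects both budgets. By (2.2) and Lemma 3.5, it gives

$$R(M,K)\lesssim L^{-2s}+\frac{L^{2\beta+2}}M+\frac{\Theta(1/L)^2}K\lesssim h^{2s},$$

where we used $\Theta(1/L)\le\Theta(h_K)$. ∎

**Corollary 3.8.** *Under the assumptions of Theorem 3.7, let $K=K(M)\le M$ and put*

$$K_M^*=L_M^{2s}\,\Theta(1/L_M)^2.$$

*As $M\to\infty$, we have $R(M,K)=\mathcal O(R(M,M))$ if and only if $K_M^*=\mathcal O(K)$. If $K/K_M^*\to\infty$, then $R(M,K)\simeq R(M,M)$.*

*Proof.* Each of the conditions forces $K\to\infty$, in the first case by Theorem 3.3. By Theorem 3.7, the rate is preserved exactly if $h_K\le C/L_M$ for some $C$. This inequality means $K(C/L_M)^{2s}\ge\Theta(C/L_M)^2$. The first claim now follows from the doubling property in Lemma 2.7.

For the second claim we repeat the proof of Theorem 3.6 with $M_2=\min\{K/2,\delta M\}$. Since $K/L_M^2\to\infty$, we can let $N/L_M$ grow so slowly that $J\le K/2$. By Lemma 3.5, the term $M_2^{-1/2}\int_E\sqrt{W_L}$ is still $o(L_M^{-s})$. ∎

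## 4 Caps and Polygons

It remains to evaluate the function $\Theta$ from (2.3). We call a convex region a cap or a polygon if $\Omega_+$ is one.

### 4.1 Curved boundaries

**Lemma 4.1.** *For every convex region and small $h$,*

$$\int_h^1t^{-\beta-1/2}\,\mathrm dt\lesssim\Theta(h)\lesssim h^{1/4-\beta}.$$

*If the boundary is $C^2$ with positive geodesic curvature, in particular for a cap, then $\Theta(h)\asymp h^{1/4-\beta}$.*

*Proof.* Fix $e\in E_+$, and let $u_\omega$ be the unit vector with angle $\omega$ in the plane orthogonal to $e$. Let $H(\omega)$ be the support function of $D_e$, and $\ell(\omega,r)$ the length of the chord $\{x\in D_e\mid x\cdot u_\omega=H(\omega)-r\}$.

Every $\xi\in E_+\setminus\{e\}$ is a positive multiple of $(H(\omega)+t)e-u_\omega$ with $t>0$. The range $t>1$ contributes $\mathcal O(1)$ to $\Theta$. For $t\le1$ we have $d(\xi)\asymp t$, $\mathrm d\xi\asymp\mathrm dt\,\mathrm d\omega$, and

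$$V(\xi)\asymp\int_0^\infty\ell(\omega,r)\,(t+r)^{-2\beta-3}\,\mathrm dr.$$

As $D_e$ is convex and contains a disc, $\ell\gtrsim r$ for small $r$, whence $V\gtrsim t^{-2\beta-1}$. In the case of positive curvature $\ell\asymp\sqrt r$ for small $r$, whence $V\asymp t^{-2\beta-3/2}$. This proves the lower bounds.

For the upper bound we test the two endpoints of the chord against $u_{\omega+\tau}$ and $u_{\omega-\tau}$, respectively, and obtain

$$\ell(\omega,r)\sin\tau\le H(\omega+\tau)+H(\omega-\tau)-2(H(\omega)-r)\cos\tau.$$

Integrating with $\tau=\sqrt r$ shows $\int\ell(\omega,r)\,\mathrm d\omega\lesssim\sqrt r$ for small $r$, and hence for all $r$. Thus $\int V\,\mathrm d\omega\lesssim t^{-2\beta-3/2}$, and the Cauchy–Schwarz inequality gives $\int\sqrt V\,\mathrm d\omega\lesssim t^{-\beta-3/4}$. ∎

### 4.2 Polygons

For a convex polygon with exterior angles $\theta_i\in(0,\pi)$, we define

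$$\gamma(\Omega)=\sum_i\sqrt{\sin\theta_i}\;P_{-1/2}(\cos\theta_i).$$

Here $P_{-1/2}$ is the Legendre function. By the Mehler–Dirichlet formula,

$$\pi P_{-1/2}(\cos\theta)=\int_0^\theta\frac{\sqrt2\,\mathrm dy}{\sqrt{\cos y-\cos\theta}}=\int_0^\theta\frac{\mathrm d\omega}{\sqrt{\sin\omega\,\sin(\theta-\omega)}}. \tag{4.1}$$

**Lemma 4.2.** *For a convex polygon and $h\to0$,*

$$\Theta(h)\simeq\frac{2\pi|k(1)|\,\gamma(\Omega)}{\sqrt{(2\beta+1)(\beta+1)}}\int_h^1t^{-\beta-1/2}\,\mathrm dt.$$

*Proof.* Let $v_i$ be the vertices of $\Omega_+$ in cyclic order. On $E_+$ we have $d(\xi)=\min_i\xi\cdot v_i$. Let $E_i$ be the part of $E_+$ where the minimum is attained at $v_i$. The side of $E_+$ on the circle $v_i^\perp$ has length $\theta_i$. We parametrize it by arc length as $u_\omega$, $0\le\omega\le\theta_i$. A point of $E_i$ has a nearest boundary point on this side, so that

$$\xi=t\,v_i+\sqrt{1-t^2}\,u_\omega,\qquad d(\xi)=t,\qquad\mathrm d\xi=\mathrm dt\,\mathrm d\omega.$$

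The unit tangent vectors $e_1,e_2$ of the two edges at $v_i$ satisfy $u_\omega\cdot e_1=\sin\omega$ and $u_\omega\cdot e_2=\sin(\theta_i-\omega)$.

Fix $0<\omega<\theta_i$. For small $t$ the point $\xi$ belongs to $E_i$, and $\xi\cdot\eta$ is bounded below on $\Omega_+$ outside any fixed neighborhood of $v_i$. Near $v_i$ we write $\eta$ as a multiple of $v_i+ae_1+be_2$ with $a,b\ge0$. Up to factors tending to one at the vertex, $\mathrm d\eta=\sin\theta_i\,\mathrm da\,\mathrm db$ and

$$\xi\cdot\eta=t+\sqrt{1-t^2}\,\bigl(a\sin\omega+b\sin(\theta_i-\omega)\bigr).$$

Taking both halves of $\Omega$ into account, we obtain

$$\lim_{t\to0}t^{2\beta+1}V(\xi)=\frac{2k(1)^2}{(2\beta+1)(2\beta+2)}\,\frac{\sin\theta_i}{\sin\omega\,\sin(\theta_i-\omega)}. \tag{4.2}$$

We also need a majorant. A triangle with vertices $v_1,v_2,v_3$ has

$$|D_\xi|=\frac{|\det(v_1,v_2,v_3)|}{2(\xi\cdot v_1)(\xi\cdot v_2)(\xi\cdot v_3)}.$$

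By triangulation, every polygon satisfies $|D_\xi|\lesssim\prod_l(\xi\cdot v_l)^{-1}$. Let $\xi\in E_i$ with $t$ small. The factors for $l\notin\{i-1,i,i+1\}$ are bounded. For the neighbor $v=v_i\cos\lambda+e_1\sin\lambda$ we have

$$2\,\xi\cdot v\ge\xi\cdot v+t\ge\sqrt{1-t^2}\,\sin\lambda\sin\omega,$$

and the other neighbor is treated in the same way. Lemma 2.6 therefore gives

$$t^{2\beta+1}V(\xi)\lesssim\frac1{\sin\omega\,\sin(\theta_i-\omega)}.$$

The square root of the right side is integrable. By dominated convergence, (4.1) and (4.2),

$$\lim_{t\to0}t^{\beta+1/2}\int_{\{\omega\,\mid\,\xi\in E_i\}}\sqrt{V(\xi)}\,\mathrm d\omega=\frac{\pi|k(1)|\sqrt{\sin\theta_i}\,P_{-1/2}(\cos\theta_i)}{\sqrt{(2\beta+1)(\beta+1)}}.$$

We integrate over $t\ge h$ and sum over $i$ and the two halves of $E$. Since $\int_0^1t^{-\beta-1/2}\,\mathrm dt$ diverges, the claim follows. ∎

### 4.3 Application to the Funk–Radon and cosine transform

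Inserting the last two lemmas into Theorem 3.7 and Corollary 3.8, we arrive at the rates announced in the introduction.

**Corollary 4.3.** *Let $s\ge1$. For caps and convex polygons, $R(\infty,K)$ and $K_M^*$ have the orders listed in the table of Section 1. The orders for caps hold for all convex regions with a $C^2$ boundary of positive geodesic curvature. For an arbitrary convex region, both quantities are bounded below by the order for polygons and above by the order for caps.*

For polygons and the Funk–Radon transform, all dyadic distances from the boundary contribute equally to $\Theta$. The bias can then be made negligible, and our bounds meet in the constant as well.

**Theorem 4.4.** *Let $\mathcal M=\mathcal F$, $s\ge1$, and let $\Omega$ be a convex polygon with exterior angles $\theta_i$. Then, as $K\to\infty$,*

$$R(\infty,K)\simeq\frac{\sigma^2}{48s^2}\Bigl(\sum_i\sqrt{\sin\theta_i}\;P_{-1/2}(\cos\theta_i)\Bigr)^2\,\frac{\log^2K}K.$$

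*Proof.* Lemma 4.2 states that

$$\Theta(h)\simeq\frac{\gamma(\Omega)}{2\sqrt3}\log\frac1h. \tag{4.3}$$

The lower bound follows from Theorem 3.3 with $h^{-2s}=K/\log^3K$, if we let $K\to\infty$ and then $\delta\to0$.

For the upper bound fix a filter, and take $L^{2s}=K/\log K$ and $N\asymp L$. Then $J=o(K)$, and the bias term in Lemma 3.4 is $\mathcal O(K^{-1}\log K)$. Fix $\lambda\ge1$. On $\{d\ge\lambda/L\}$ we use the second estimate of Lemma 2.2, and on the rest of $E$ the first estimate together with Lemma 2.7. With $C$ independent of $\lambda$, this gives

$$\int_E\sqrt{W_L}\le\Bigl(1+\frac C\lambda\Bigr)\Theta(\lambda/L)+C\bigl(\Theta(1/L)-\Theta(C\lambda/L)\bigr).$$

By (4.3), the last difference is $o(\log L)$. As $\lambda$ is arbitrary,

$$\int_E\sqrt{W_L}\le(1+o(1))\,\frac{\gamma(\Omega)}{4\sqrt3\,s}\log K.$$

Lemma 3.4 with $M_2=K-J$ and $M_1\to\infty$ completes the proof. ∎

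The constant depends on the polygon only through its angles, and it does not involve the radius $S$ of the Sobolev ball. In the other three cases of the table we have determined the order of $R(\infty,K)$, but not its constant.

## References

[1] A. Abdelkader and D. M. Mount. Economical Delone sets for approximating convex bodies. In *Proc. SWAT 2018*, LIPIcs 101, article 4, 2018.

[2] E. N. Belitser and B. Y. Levit. On minimax filtering over ellipsoids. *Math. Methods Statist.*, 4:259–273, 1995.

[3] J. Bergh and M. Lindberg. A Radon reconstruction with data from an enlarged region of interest. arXiv:2611.41114, 2026.

[4] A. Bondarenko, D. Radchenko, and M. Viazovska. Well-separated spherical designs. *Constr. Approx.*, 41:93–112, 2015.

[5] F. Dai and Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls.* Springer, New York, 2013.

[6] S. Efromovich. Optimal sequential design in a controlled non-parametric regression. *Scand. J. Statist.*, 35:266–285, 2008.

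[7] P. Funk. Über Flächen mit lauter geschlossenen geodätischen Linien. *Math. Ann.*, 74:278–300, 1913.

[8] M. Gies, W. A. Kalender, H. Wolf, C. Suess, and M. T. Madsen. Dose reduction in CT by anatomically adapted tube current modulation. I. Simulation studies. *Med. Phys.*, 26:2235–2247, 1999.

[9] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

[10] C. Hägg. An ellipse criterion for exact nonuniqueness in the planar interior Radon problem. arXiv:2608.29442, 2026.

[11] R. Hielscher and M. Quellmalz. Optimal mollifiers for spherical deconvolution. *Inverse Problems*, 31:085001, 2015.

[12] S. S. Hsieh and N. J. Pelc. Control algorithms for dynamic attenuators. *Med. Phys.*, 41:061907, 2014.

[13] A. K. Louis, M. Riplinger, M. Spiess, and E. Spodarev. Inversion algorithms for the spherical Radon and cosine transform. *Inverse Problems*, 27:035015, 2011.

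[14] F. J. Narcowich, P. Petrushev, and J. D. Ward. Localized tight frames on spheres. *SIAM J. Math. Anal.*, 38:574–594, 2006.

[15] F. Natterer. *The Mathematics of Computerized Tomography.* Teubner, Stuttgart, 1986.

[16] J. Neyman. On the two different aspects of the representative method. *J. Roy. Statist. Soc.*, 97:558–625, 1934.

[17] T. Olson and J. DeStefano. Wavelet localization of the Radon transform. *IEEE Trans. Signal Process.*, 42:2055–2067, 1994.

[18] M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 16:120–133, 1980.

[19] M. Riplinger and M. Spiess. Numerical inversion of the spherical Radon transform and the cosine transform using the approximate inverse with a special class of locally supported mollifiers. *J. Inverse Ill-Posed Probl.*, 22:497–536, 2014.

[20] P. Stefanov and S. Tindel. Sampling linear inverse problems with noise. arXiv:2011.13489, 2020.

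[21] M. E. Taylor. *Pseudodifferential Operators.* Princeton University Press, Princeton, 1981.

[22] A. C. Thompson. On certain contraction mappings in a partially ordered vector space. *Proc. Amer. Math. Soc.*, 14:438–443, 1963.

[23] Z. Zhu, H.-H. Huang, and S. Pang. Photon allocation strategy in region-of-interest tomographic imaging. *IEEE Trans. Comput. Imaging*, doi:10.1109/TCI.2019.2922477, 2019.

[24] M. Zworski. *Semiclassical Analysis.* American Mathematical Society, Providence, 2012.
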